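# A Linear-Time Approximation Scheme for Risk-Averse Receding Horizon Obstacle Avoidance with a Fixed Linear Plant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the risk-averse model predictive control problem of Dixit, Ahmadi and Burdick, in which a linear system under time-invariant affine disturbance feedback must limit its risk of penetrating randomly moving obstacles. Their exact reformulation needs exponentially many scenarios and binary variables in the horizon $N$. We fix a controllable plant, bounded i.i.d. noise, bounded state and control sets, and a stage cost of polynomially bounded slope. We treat two classes of law-invariant coherent risk measures. The first contains conditional and entropic value-at-risk (CVaR, EVaR), and the second contains the total variation risk (TVD).

For any accuracy $\gamma$, we reduce the nonconvex problem to a shortest path problem of size $N\exp(\gamma^{-O(1)})$, in which the number of scenarios per risk evaluation is independent of $N$. The resulting policy satisfies the original constraints. It costs at most $\gamma N$ more than any policy of the same form that satisfies them with margin $\gamma$. The cost is the risk of the total cost for the first class, and the sum of the stage risks for the second. Under standard complexity hypotheses, an exponential in a power of $1/\gamma$ is necessary for CVaR, and no scheme of this kind exists for the TVD of the total cost.

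## 1. Introduction

A robot in traffic must look far enough ahead to decide on which side to pass each obstacle, although it cannot predict their motion or its own exactly. Model predictive control (MPC) makes this decision by repeatedly solving a finite-horizon optimization. Coherent risk measures [2, 3] let that optimization weigh rare but severe collisions, and feedback policies let it account for later corrections. The combination is expensive, because the safe region is nonconvex and the number of noise histories grows exponentially with the horizon.

Earlier work limits this expense in several ways. In [4], the robot dynamics are deterministic and CVaR constraints are imposed through a sampled mixed-integer program. Particle approximations of chance constraints appear in [5], and conic formulations on scenario trees in [6]. In [7], a sample average approximation is shown to be asymptotically optimal, and the sampled nonconvex program is solved by local methods. More recently, [8] obtained mixed-integer conic programs for Gaussian noise by selecting the feedback from a precomputed list, and [9] proved closed-loop guarantees under risk constraints for a fixed gain.

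The closest work is that of Dixit, Ahmadi and Burdick [1], who optimize the feedback together with the nominal input. Their main theorem [1, Theorem 3] rewrites the problem as a single minimization. With $J_\delta$ noise values and $J_o$ obstacle configurations, a safety constraint at step $k$ has $J_\delta^kJ_o$ scenarios, each with its own binary variables. They also give a polynomial-size tightening, but without an accuracy guarantee. For random signs it replaces a CVaR of order $\|h\|_2$ by $\|h\|_1$, where $h$ is the closed-loop impulse response, and so can overestimate the risk by a factor of order $\sqrt N$. We know of no earlier method that solves their problem to near-global optimality in time polynomial in $N$.

This paper gives such a method, with work linear in $N$. We assume a fixed controllable plant, bounded i.i.d. noise, bounded state and control sets, a stage cost of polynomially bounded slope, and a risk measure from the two classes of Definition 2.

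1. Every feasible policy can be replaced by one whose impulse response has $O(\gamma^{-8})$ nonzero terms, while no constraint risk rises by more than $\gamma$ (Lemmas 2 and 3). The replacement works for all obstacles at once.
2. Up to a margin $\gamma$ in the constraints and an error $\gamma$ per stage in the cost, the problem is a shortest path problem of size $N\exp(\gamma^{-O(1)})$ (Theorem 5). No integer variables remain, and the noise need not be discrete. For CVaR and EVaR the objective is the exact one of [1]. For TVD it is the sum of the stage risks.
3. Under the Exponential Time Hypothesis (ETH), the dependence on $\gamma$ is optimal for CVaR, up to the power of $\gamma$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the theorem does not extend to the TVD of the total cost (Proposition 1).

Several ideas are borrowed. Grid search against plans with a safety margin goes back to kinodynamic planning [10]. Splitting a sum of independent variables into a few large terms and a remainder governed by a limit theorem is the method of [11, 12, 13] for static problems. We also use impulse responses as decision variables [14], a variant of the shifting technique [15], Zaitsev's coupling [16], and Marx's Grid Tiling problem [18]. The additional difficulties here are that the dynamics link the summands, that all $N$ partial sums must be preserved, and that the objective depends on the joint law of the whole trajectory.

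Section 2 collects facts about risk measures, and Section 3 states the problem. Section 4 presents the reformulation and its limits, and Section 5 concludes. The lemmas and the proposition are proved in the Appendix.

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\mathbb Z_a^b=\{a,\dots,b\}$. For a sequence of matrices, $\|H\|_p=(\sum_j|H_j|^p)^{1/p}$. The indices $k$, $j$ and $l$ denote a prediction step, a lag and an obstacle. Constants in $O(\cdot)$ depend only on the fixed data listed in Section 3.

## 2. Preliminaries

We work on a standard atomless probability space and apply risk measures only to bounded random variables.

**Definition 1** (Law-invariant coherent risk measures). A functional $\rho$ is *coherent* [2] if it is monotone, subadditive and positively homogeneous, and $\rho(X+c)=\rho(X)+c$ for constants $c$. It is *law-invariant* if $\rho(X)$ depends only on the law of $X$.

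Consequently, $|\rho(X)-\rho(X')|\le\rho(|X-X'|)$ under every coupling of $X$ and $X'$. For an event $E$ of probability $p$, put $\varphi(p)=\rho(1_E)$. This function is nondecreasing.

**Definition 2** (Types). A law-invariant coherent $\rho$ has *type I* if $\varphi(p)\le c_\rho/\ln(e/p)$ for some constant $c_\rho$ and all $p\in(0,1]$. It has *type II* if $\varphi(0^+)>0$.

### 2.1. Examples

For $\alpha\in(0,1)$, the measures used in [1] are

$$\mathrm{CVaR}_{1-\alpha}(X)=\inf_{t}\Big(t+\frac{\mathbb E(X-t)^+}{1-\alpha}\Big),\qquad \mathrm{EVaR}_{1-\alpha}(X)=\inf_{t>0}\frac1t\ln\frac{\mathbb Ee^{tX}}{1-\alpha},$$

$$\mathrm{TVD}_\alpha(X)=\alpha\operatorname{ess\,sup}X+(1-\alpha)\mathrm{CVaR}_{1-\alpha}(X).$$

Taking $t=\ln(e/p)$ shows that EVaR has type I, with $c_\rho=\ln\frac{1+e}{1-\alpha}$. CVaR is at most EVaR [20], so it also has type I. TVD has type II.

### 2.2. Risk and coupling estimates

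**Lemma 1** (Risk estimates). *Let $\rho$ be law-invariant and coherent.*

*(a) For every sub-$\sigma$-algebra $\mathcal G$, $\rho(\mathbb E[X|\mathcal G])\le\rho(X)$. In particular, $\mathbb EX\le\rho(X)$.*

*(b) If $\mathbb EX=0$, then $\rho(X)\ge(\varphi(\frac12)-\frac12)\mathbb E|X|$ and $\rho(X)\ge\varphi(0^+)\operatorname{ess\,sup}X$. Moreover, $\varphi(\frac12)>\frac12$ unless $\rho=\mathbb E$.*

*(c) Let $\rho$ have type I. If $X\ge0$ and $\mathbb P(X>t)\le ae^{-\psi(t)}$ for all $t\ge t_0\ge0$, where $a\ge1$ and $\psi\ge0$, then*

$$\rho(X)\le t_0+c_\rho(1+\ln a)\int_{t_0}^\infty\frac{dt}{1+\psi(t)}.$$

*Proof.* See Appendix A. ∎

We use a theorem of Zaitsev [16], in the form stated in [17, Eq. (1.1)]. Let $T$ be a finite sum of independent centered vectors in $\mathbb R^n$, each of norm at most $\beta$. For every $\theta>0$, one can couple $T$ with a centered Gaussian vector $T_G$ of the same covariance so that

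$$\mathbb P(|T-T_G|>\theta)\le c_1e^{-c_2\theta/\beta},\tag{1}$$

where $c_1,c_2>0$ depend only on $n$.

## 3. Problem Statement

The prediction model, started from the measured state $x_0$, is

$$x_{k+1}=Ax_k+Bu_k+D\delta_k,\qquad y_k=Cx_k,\tag{2}$$

with $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. Put $z_k=(x_k,u_k)\in\mathbb R^n$, where $n=n_x+n_u$. As in [1], a *policy* is a simplified affine disturbance feedback [21],

$$u_k=\eta_k+\sum_{j=1}^kK_j\delta_{k-j}.\tag{3}$$

**Assumption 1** (Plant). The pair $(A,B)$ is controllable, and past disturbances are available to the controller.

**Assumption 2** (Noise and obstacles). The $\delta_k$ are i.i.d., bounded and nonconstant. At step $k$, obstacle $l\in\mathbb Z_1^L$ occupies one of at most $J_o$ given polyhedra, possibly unbounded but not the whole space. The polyhedron is drawn with given probabilities, independently of the process noise.

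This includes the randomly rotated and translated obstacles of [1]. Let $\mathcal S_{l,k}$ be the complement of the obstacle. The penetration depth $\zeta(y,\mathcal S_{l,k})=\operatorname{dist}(y,\mathcal S_{l,k})$ is 1-Lipschitz in $y$.

The state, control and terminal sets $\mathcal X$, $\mathcal U$ and $\mathcal X_F$ are given by finitely many inequalities $f_{x,i}^\top x\le g_{x,i}$, $f_{u,i}^\top u\le g_{u,i}$ and $f_{f,i}^\top x\le g_{f,i}$.

**Assumption 3** (Sets and cost). The sets $\mathcal X$ and $\mathcal U$ are nonempty and bounded. For some $\Lambda,q\ge0$, the stage cost satisfies

$$|r(z)-r(z')|\le\Lambda(1+|z|+|z'|)^q|z-z'|.\tag{4}$$

Norms and quadratic costs satisfy (4). Convexity is not required.

**Assumption 4** (Risk measure). The measure $\rho$ has type I or II and is not the expectation.

**Problem 1** ([1]). *Over policies (3), minimize $J=\rho\big(\sum_{k=0}^{N-1}r(z_k)\big)$ subject to the following, for all $i$ and $l$:*

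$$\begin{aligned}
\rho(f_{x,i}^\top x_k-g_{x,i})&\le\epsilon_x, && k\in\mathbb Z_1^N,\\
\rho(f_{u,i}^\top u_k-g_{u,i})&\le\epsilon_u, && k\in\mathbb Z_0^{N-1},\\
\rho(\zeta(y_k,\mathcal S_{l,k}))&\le\epsilon_l, && k\in\mathbb Z_1^N,\\
\rho(f_{f,i}^\top x_N-g_{f,i})&\le\epsilon_f.
\end{aligned}\tag{5}$$

The *fixed data* are $A,B,C,D$, the noise law, $\rho$, $r$, the inequalities defining $\mathcal X,\mathcal U,\mathcal X_F$, and an upper bound on $|x_0|,\epsilon_x,\epsilon_u$. The horizon, initial state, obstacles and tolerances form the input.

We also use the stagewise cost $J^{\rm st}=\sum_{k<N}\rho(r(z_k))\ge J$. The cost approximation implemented in [1] likewise separates the stages by subadditivity.

**Definition 3** ($\gamma$-solution). A constraint holds *with margin* $\gamma$ if it holds after its tolerance is lowered by $\gamma$. A *$\gamma$-solution* for a given cost is a policy that satisfies (5) and costs at most $\gamma N$ more than every policy satisfying (5) with margin $\gamma$.

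## 4. Risk-Constrained Planning as a Shortest Path Problem

We first show that the state and control constraints bound the closed-loop impulse response, uniformly in $N$. We then make this response sparse, so that the law of $z_k$ has a description of bounded length. These descriptions become the nodes of a graph. Lastly, we examine how far the result can be improved.

### 4.1. Bounds from the State and Control Constraints

Write $\delta=\bar\delta+\Theta\xi$, where $\Theta$ has full column rank $d$, and $\xi$ is centered with identity covariance and $|\xi|\le b$. After an affine change of parameters, the policies (3) are exactly those of the form $u_k=\eta_k+\sum_{j\le k}K_j\xi_{k-j}$. We use this form from now on. With $G=[A\ \ B]$, induction gives

$$z_k=\bar z_k+\sum_{j=1}^kH_j\xi_{k-j},\qquad \bar z_k=\begin{bmatrix}\bar x_k\\ \eta_k\end{bmatrix},\qquad H_j=\begin{bmatrix}\Phi_j\\K_j\end{bmatrix},\tag{6}$$

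where

$$\bar x_0=x_0,\quad\bar x_{k+1}=G\bar z_k+D\bar\delta,\qquad\quad \Phi_1=D\Theta,\quad\Phi_{j+1}=GH_j.\tag{7}$$

A sequence $H=(H_1,\dots,H_N)$ obeying the last two equations is a *response*, and its terms are *taps*. Any response can be combined with any nominal trajectory $\bar z$. The entries $\eta_N$ and $K_N$ affect neither the cost nor the constraints.

For any sequence $H$, put $S_k(H)=\sum_{j=1}^kH_j\xi_j$. Since the noise is i.i.d., $z_k$ has the law of $\bar z_k+S_k(H)$. Each constraint in (5) therefore has the form

$$\rho\big(f(\bar z_k+S_k(H),\omega)\big)\le\epsilon.$$

Here $\omega$ is a finitely valued obstacle configuration independent of the noise, and the *constraint function* $f$ is $O(1)$-Lipschitz in its first argument.

Boundedness, orthogonality and Hoeffding's inequality give

$$|S_k(H)|\le b\|H\|_1,\qquad \mathbb E|S_k(H)|^2\le\|H\|_2^2,\qquad \mathbb P(|S_k(H)|>t)\le2n\,e^{-t^2/(2nb^2\|H\|_2^2)}.\tag{8}$$

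Let $\|H\|_\rho$ mean $\|H\|_2$ for type I and $\|H\|_1$ for type II. Then $\|H\|_2\le\|H\|_\rho$, and by (8) and Lemma 1(c),

$$\rho(|S_k(H)|)=O(\|H\|_\rho).\tag{9}$$

**Lemma 2** (Horizon-independent bounds). *Under Assumptions 1–4, there is $R=O(1)$ such that every policy satisfying (5), completed by $\eta_N=0$ and $K_N=0$, has $\max_k|\bar z_k|\le R$ and $\|H\|_\rho\le R$.*

*Proof.* See Appendix B. ∎

### 4.2. Scenario Reduction for the Risk Constraints

Truncating the response after a fixed number of lags does not work, because obstacles can force large taps at late lags (see Appendix E). For type I, small taps cannot simply be discarded either, since together they may carry much of the variance. We instead cut the response into blocks that start and end at rest, and concentrate the covariance of the small blocks on a few of them.

**Lemma 3** (Sparse responses). *Under Assumptions 1–4, let $H$ be a response with $\|H\|_\rho\le R$, and let $\theta\in(0,1]$. There is a response $H'$ with $O(\theta^{-8})$ nonzero taps and $\|H'\|_\rho=O(1)$ such that the following hold for every $k\le N$.*

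*(a) For every finitely valued $\omega$ independent of the noise, and every $f$ that is 1-Lipschitz in its first argument,*

$$\rho\big(f(S_k(H'),\omega)\big)\le\rho\big(f(S_k(H),\omega)\big)+O(\theta).$$

*(b) There is a coupling with $\mathbb E|S_k(H')-S_k(H)|^2=O(\theta^2)$.*

*Proof.* See Appendix C. ∎

For discrete noise and a response with $M$ nonzero taps, a safety constraint has at most $J_\delta^MJ_o$ scenarios at every step, in place of $J_\delta^kJ_o$.

### 4.3. Shortest Path Reformulation of the MPC Optimization

Let $R'\ge R$ be a constant that also bounds $\|H'\|_\rho$ in Lemma 3. Fix an integer $M\ge1$ and a mesh $h\in(0,1]$. Let $[\cdot]$ round every entry toward zero to a multiple of $h$. A *grid* vector or matrix has entries in $h\mathbb Z$ and norm at most $R'$.

A *node* of layer $k\in\mathbb Z_0^N$ is a triple $\nu_k=(\tilde z_k,\tilde H_k,\mathcal M_k)$ consisting of:

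- a grid vector $\tilde z_k=(\tilde x_k,\tilde\eta_k)$;
- an $n\times d$ grid matrix $\tilde H_k$, with blocks $\tilde\Phi_k$ and $\tilde K_k$;
- a multiset $\mathcal M_k$ of at most $M$ nonzero $n\times d$ grid matrices.

The multiset records the taps used so far, but not their lags. Put $c_0=(1+|G|)\sqrt{nd}$. In layer $0$ we require $|\tilde x_0-x_0|\le c_0h$, $\tilde H_0=0$ and $\mathcal M_0=\emptyset$. An *arc* joins $\nu_k$ to $\nu_{k+1}$ if

$$|\tilde x_{k+1}-G\tilde z_k-D\bar\delta|\le c_0h,\qquad|\tilde\Phi_{k+1}-G\tilde H_k-1_{\{k=0\}}D\Theta|\le c_0h,\tag{10}$$

and $\mathcal M_{k+1}$ is $\mathcal M_k$ with $\tilde H_{k+1}$ added when it is nonzero. A *path* runs from layer $0$ to layer $N$. Each node carries the random vector

$$Z(\nu_k)=\tilde z_k+\sum_{Y\in\mathcal M_k}Y[\xi_Y],\tag{11}$$

with an independent copy $\xi_Y$ of $\xi$ for each member of the multiset. It takes at most $(2b/h+1)^{dM}$ values. We regard the law of $[\xi]$ as known.

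By controllability, there is $K_{\rm db}$ with $A+BK_{\rm db}$ nilpotent. The *policy of a path* is defined recursively by (7) and

$$\eta_k=\tilde\eta_k+K_{\rm db}(\bar x_k-\tilde x_k),\qquad K_j=\tilde K_j+K_{\rm db}(\Phi_j-\tilde\Phi_j).\tag{12}$$

**Lemma 4** (Paths and policies). *If a policy has at most $M$ nonzero taps and $|\bar z_k|,|H_j|\le R'$ for all $k,j$, then $\tilde z_k=[\bar z_k]$ and $\tilde H_j=[H_j]$ define a path. For this policy and path, and also for any path and its policy (12), the vector*

$$\tilde Z_k=\tilde z_k+\sum_{j=1}^k\tilde H_j[\xi_{k-j}]$$

*has the law of $Z(\nu_k)$. Moreover, $|z_k-\tilde Z_k|=O(Mh)$ almost surely, and $\|H\|_1=O(M)$.*

*Proof.* See Appendix D. ∎

We can now state the main result.

**Theorem 5.** *Let Assumptions 1–4 hold. There is a constant $c$, depending only on the fixed data, with the following property. For every instance of Problem 1 and every $\gamma\in(0,\frac12]$, one can construct a weighted graph with $N+1$ layers, each of at most $\exp(\gamma^{-c})$ nodes, such that:*

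*(a) The policy of every path satisfies (5).*

*(b) If some policy satisfies (5) with margin $\gamma$, then a path exists, and the policy of a shortest path is a $\gamma$-solution. The cost is $J$ for type I and $J^{\rm st}$ for type II.*

*(c) Building the graph and computing this policy take at most $N(L+1)\exp(\gamma^{-c})$ risk evaluations, each over at most $J_o\exp(\gamma^{-c})$ scenarios, and $N\exp(\gamma^{-c})$ further arithmetic operations.*

*Proof.* **Mesh and admissible nodes.** In Lemma 4, both $z_k$ and $\tilde Z_k$ lie in a ball of radius $O(M)$, on which $r$ is $O(M^q)$-Lipschitz. Given $M$, take $h$ to be a sufficiently small constant multiple of $\gamma M^{-q-1}$. Then, almost surely and for every constraint function $f$,

$$|r(z_k)-r(\tilde Z_k)|\le\gamma/8,\qquad|f(z_k,\omega)-f(\tilde Z_k,\omega)|\le\gamma/8.\tag{13}$$

Keep a node $\nu_k$ only if $Z(\nu_k)$ satisfies all constraints of step $k$ with margin $\gamma/2$. By (13), part (a) holds for every choice of $M$.

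**Weights.** Put $w(Z)=\mathbb Er(Z)$ for type I and $w(Z)=\rho(r(Z))$ for type II. Give $\nu_k$ the weight $w(Z(\nu_k))$ if $k<N$, and weight zero if $k=N$.

Let $\pi$ be a policy satisfying (5) with margin $\gamma$, with trajectory $z^\pi_k$. By Lemma 2 we may apply Lemma 3 to its response, keeping its nominal trajectory. Each constraint risk rises by $O(\theta)$, and so does each $w(z_k^\pi)$:

- For type I, use (4), the Cauchy–Schwarz inequality and Lemma 3(b). The required moments are $O(1)$ by (8).
- For type II, both trajectories stay in a ball of radius $O(1)$. Apply Lemma 3(a) to $r$ composed with the projection onto this ball.

Choose $\theta$ proportional to $\gamma$ so that these increases are at most $\gamma/8$. Let $M=M_0=O(\gamma^{-8})$ be the resulting bound on the number of nonzero taps.

By Lemma 4 and (13), rounding the sparse policy gives a path whose nodes have margin $3\gamma/4$ and are therefore kept. Its length is at most $\sum_{k<N}w(z_k^\pi)+\gamma N/4$. By (13) again, the policy $\pi^*$ of a shortest path satisfies

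$$\sum_{k<N}w(z_k^{\pi^*})\le\sum_{k<N}w(z_k^\pi)+\tfrac38\gamma N.\tag{14}$$

This proves (b) for type II.

**Type I, long horizons.** Let $X=\sum_{k<N}r(z_k^{\pi^*})$. By (14) and Lemma 1(a), $\mathbb EX\le J(\pi)+\frac38\gamma N$. The response of $\pi^*$ has $\|H\|_1=O(M_0)$, so changing one of $\xi_0,\dots,\xi_{N-1}$ changes $X$ by at most $\beta=O(M_0^{q+1})$. McDiarmid's inequality [24] gives $\mathbb P(X-\mathbb EX>t)\le e^{-2t^2/(N\beta^2)}$. Applying Lemma 1(c) to $(X-\mathbb EX)^+$ yields

$$J(\pi^*)\le\mathbb EX+O(M_0^{q+1}\sqrt N).$$

The last term is at most $\gamma N/2$ once $N\ge N_0$, for an integer $N_0=O(M_0^{2q+2}\gamma^{-2})$. This proves (b) for such $N$.

**Type I, short horizons.** If $N<N_0$, use $M=N_0$ instead, with the corresponding mesh. Unfold the graph, so that a node is now an initial segment of a path. Give each complete path the weight $\rho(\sum_{k<N}r(\tilde Z_k))$, and all shorter segments weight zero.

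The policy $\pi$ has fewer than $M$ taps, so it can be rounded directly. By (13), its path is kept and has weight at most $J(\pi)+\gamma N/8$. A second use of (13) gives $J(\pi^*)\le J(\pi)+\gamma N/4$.

**Size.** Before unfolding, a layer has at most $W=(2R'/h+1)^{n+nd(M+1)}$ nodes. After unfolding it has at most $W^{N_0}$. Each risk evaluation involves at most $M$ rounded noise variables and one obstacle. Since $M$, $N_0$ and $1/h$ are polynomial in $1/\gamma$, the stated bounds follow, with a shortest path found by dynamic programming over the layers. ∎

**Remark 1.** A shortest path problem is a unit flow problem with integral vertices. Theorem 5 thus replaces the exponential mixed-integer program of [1], up to accuracy $\gamma$, by a linear program of size linear in $N$.

**Remark 2.** The margin can be moved to the other side. If Problem 1 is feasible, apply the theorem with all tolerances raised by $\gamma$. The resulting policy violates (5) by at most $\gamma$, and its cost exceeds the exact optimum ($J$ or $J^{\rm st}$, according to the type) by at most $\gamma N$. If $r\ge1$, as when each step carries a time penalty, the error $\gamma N$ is a relative error of at most $\gamma$.

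### 4.4. Limits of the Reformulation

Theorem 5 is approximate, is exponential in a power of $1/\gamma$, and changes the objective for type II. The next result accounts for these three features. We refer to [19] for the complexity hypotheses.

**Proposition 1** (Lower bounds). *There is a fixed plant with four states and noise uniform on $\{-1,1\}$, together with fixed constraint sets and a convex piecewise linear stage cost, that satisfies Assumptions 1–3 and has the following properties. Consider algorithms that return a $\gamma$-solution for $J$ whenever (5) is feasible with margin $\gamma$, and let $I\ge N$ be the input length.*

*(a) For $\rho=\mathrm{CVaR}_{1/2}$, none runs in time $\mathrm{poly}(I,1/\gamma)$ unless $\mathrm P=\mathrm{NP}$. Under ETH, there is $c'>0$ such that none runs in time $\mathrm{poly}(I)\exp(\gamma^{-c'})$.*

*(b) For $\rho=\mathrm{TVD}_{1/2}$, none runs in time $F(\gamma)\,\mathrm{poly}(I)$ with $F$ computable, unless $\mathrm{FPT}=\mathrm W[1]$.*

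*Proof.* See Appendix E. ∎

## 5. Conclusions

For a fixed plant under Assumptions 1–4, the exponential growth with the horizon in the reformulation of [1] disappears once any fixed margin and per-stage error are allowed. The nominal input and the feedback can then be optimized globally in time linear in $N$, with the total-risk objective for CVaR and EVaR and the stagewise objective for TVD.

The result is a complexity bound. Its constants are large and grow with the dimension, and we make no claim of real-time performance. It concerns the optimization solved at each MPC step and does not address closed-loop recursive feasibility. Open questions include the best power of $1/\gamma$, risk measures of neither type, and whether the TVD of the total cost can be approximated in time $N^{F(\gamma)}$.

## Appendix A. Proof of Lemma 1

(a) This is known for law-invariant convex risk measures with the Fatou property [22, Section 4.5], and that property is automatic [23].

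(b) Let $\mathbb P(E)=p\in(0,1)$ and $\mathbb E[X1_E]\ge0$. Since $X$ is centered, $\mathbb E[X|1_E]=\frac{\mathbb E[X1_E]}{p(1-p)}(1_E-p)$. Part (a) gives

$$\rho(X)\ge\frac{\varphi(p)-p}{p(1-p)}\,\mathbb E[X1_E].$$

First take $p=\frac12$, with $X$ at least a median $m$ on $E$ and at most $m$ off $E$. Then $2\mathbb E[X1_E]=\mathbb E|X-m|\ge\frac12\mathbb E|X|$, because $|m|\le\mathbb E|X-m|$. This proves the first bound. For the second, take $0<a<\operatorname{ess\,sup}X$ and $E\subset\{X>a\}$, and let $p\to0$. The case $X=0$ is trivial.

If $\varphi(\frac12)=\frac12$, a uniform random sign $\sigma$ has risk zero. Any centered $X$ with $|X|\le1$ can be coupled with $\sigma$ so that $\mathbb E[\sigma|X]=X$. Then $\rho(X)=0$ by (a), and hence $\rho=\mathbb E$.

(c) For $u>0$, we have $X\le t_0+u+u\sum_{i\ge1}1_{\{X>t_0+iu\}}$, and the sum is finite. Using subadditivity and letting $u\to0$ gives

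$$\rho(X)\le t_0+\int_{t_0}^\infty\varphi(\mathbb P(X>t))\,dt.$$

If $0<p\le\min(1,ae^{-\psi})$, then $\ln(e/p)\ge1+(\psi-\ln a)^+\ge(1+\psi)/(1+\ln a)$. The claim follows from Definition 2. ∎

## Appendix B. Proof of Lemma 2

Since $\mathcal X$ is nonempty and bounded, Farkas' lemma shows that every vector is a nonnegative combination of the $f_{x,i}$. The same holds for $\mathcal U$. By (5) and subadditivity, each coordinate of $z_k$ and its negative have risk at most $O(1)$. Lemma 1(a) then gives $|\bar z_k|=O(1)$.

Let $X=\sum_jh_j^\top\xi_j$ be a coordinate of $S_N(H)$. It has the law of a coordinate of $x_N-\bar x_N$ or of $u_{N-1}-\eta_{N-1}$. Hence $\rho(X)=O(1)$, and $\mathbb E|X|=O(1)$ by Lemma 1(b).

Put $v=\mathbb EX^2=\sum_j|h_j|^2$. Independence gives $\mathbb EX^4\le(3+b^2)v^2$, and Hölder's inequality gives $v\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. Therefore

$$\mathbb E|X|\ge\sqrt{v/(3+b^2)}.\tag{B.1}$$

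Summing over coordinates shows that $\|H\|_2=O(1)$.

For type II, Lemma 1(b) also gives $\operatorname{ess\,sup}X=O(1)$. Since $|h_j|^2=\mathbb E(h_j^\top\xi)^2\le b|h_j|\,\mathbb E|h_j^\top\xi|$,

$$\operatorname{ess\,sup}X=\sum_j\operatorname{ess\,sup}h_j^\top\xi\ge\frac12\sum_j\mathbb E|h_j^\top\xi|\ge\frac1{2b}\sum_j|h_j|.$$

Thus $\|H\|_1=O(1)$. ∎

## Appendix C. Proof of Lemma 3

**Cutting the response.** By controllability, each basis vector can be reached from the origin in $n_x$ steps and returned to it in $n_x$ more. So there are fixed matrices $\Gamma_a\in\mathbb R^{n\times n_x}$, $a\in\mathbb Z$, that vanish for $|a|>n_x$ and whose upper blocks satisfy

$$\Gamma^x_{a+1}=G\Gamma_a,\qquad\Gamma_0^x=I,\qquad\Gamma_a^x=0\ \text{ for }|a|\ge n_x.$$

Let $\ell=n_x+\lceil\theta^{-2}\rceil$. For $1\le i\le N/(2\ell)$, let $t_i$ minimize $|H_j|$ over $(2i-1)\ell<j\le2i\ell$. Define

$$\hat H_j=H_j-\sum_i\Gamma_{j-t_i}\Phi_{t_i}.$$

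The $t_i$ exceed $\ell$ and are more than $\ell$ apart. Hence $\hat H$ is a response and $\hat\Phi_{t_i}=0$ for every $i$.

For $p=1,2$, the choice of $t_i$ gives $\sum_i|\Phi_{t_i}|^p\le\|H\|_p^p/\ell$. The triangle inequality over the $2n_x+1$ offsets then gives $\|H-\hat H\|_\rho=O(\theta)$. By (8), (9) and the gluing of couplings, it suffices to prove the lemma with $\hat H$ in place of $H$.

Cut $\mathbb Z_1^N$ just before each $t_i$. The resulting *blocks* have length at most $3\ell$. Both sides of $\hat\Phi_{t_i}=G\hat H_{t_i-1}$ vanish. We may therefore multiply each block except the first by its own scalar and still have a response.

The *energy* of a block is the sum of $|\hat H_j|^2$ over it. Put $\tau=\theta^6$. Call a block *heavy* if it is the first or has energy above $\tau$, and *light* otherwise. There are $O(1/\tau)$ heavy blocks, and we leave them unchanged.

**Type II.** Obtain $H'$ by setting the light blocks to zero. It has $O(\ell/\tau)=O(\theta^{-8})$ nonzero taps, and $\|H'\|_1\le\|\hat H\|_1$. We have $S_k(\hat H)=S_k(H')+V$, where $V$ is independent of $(S_k(H'),\omega)$ and

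$$\mathbb E|V|^2\le\sqrt\tau\,\|\hat H\|_1=O(\theta^3).$$

This proves (b). Moreover,

$$f(S_k(H'),\omega)\le\mathbb E\big[f(S_k(\hat H),\omega)\,\big|\,S_k(H'),\omega\big]+\mathbb E|V|,$$

so (a) follows from Lemma 1(a).

**Type I.** Scan the light blocks in order, and close a *group* as soon as its total energy exceeds $\tau$. Any remaining light blocks form a last group. There are $O(1/\tau)$ groups, each of energy at most $2\tau$.

For block $i$, let $\Sigma_i$ be the sum of $\hat H_j\hat H_j^\top$ over the block. Apply Carathéodory's theorem for cones in the space of symmetric matrices. For each group, it gives weights $a_i\ge0$, at most $n(n+1)/2$ of them nonzero, with

$$\sum_{i\in\text{group}}a_i\Sigma_i=\sum_{i\in\text{group}}\Sigma_i.$$

Obtain $H'$ by multiplying block $i$ by $\sqrt{a_i}$. It has $O(\ell/\tau)=O(\theta^{-8})$ nonzero taps. Taking traces shows that each group keeps its energy. Thus $\|H'\|_2=\|\hat H\|_2$, and every tap in a group, old or new, has norm at most $\sqrt{2\tau}$.

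Fix $k$. At most one group has lags both in $\mathbb Z_1^k$ and beyond $k$. Write

$$S_k(\hat H)=U+T+V,\qquad S_k(H')=U+T'+V'.$$

Here $U$ comes from the heavy blocks, $T$ and $T'$ from the groups contained in $\mathbb Z_1^k$, and $V$ and $V'$ from the one incomplete group. By (8) and (9), $|V|$ and $|V'|$ have risk and $L^2$ norm $O(\sqrt\tau)$.

The sums $T$ and $T'$ have the same covariance, and their summands have norm at most $b\sqrt2\,\theta^3$. Apply (1) to each, and glue the two couplings along the common Gaussian law. This gives $\mathbb P(|T-T'|>2\theta)\le2c_1e^{-c_2/(b\sqrt2\theta^2)}$. Together with the tail bound in (8), we obtain constants $a\ge1$ and $c_3>0$ with

$$\mathbb P(|T-T'|>t)\le a\exp\big(-c_3\max(\theta^{-2},t^2)\big),\qquad t\ge2\theta.$$

Integrating gives $\mathbb E|T-T'|^2=O(\theta^2)$. Lemma 1(c) gives

$$\rho(|T-T'|)\le2\theta+O(1)\int_0^\infty\min(\theta^2,t^{-2})\,dt=O(\theta).$$

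Take $(T,T')$, $(U,V,V')$ and $\omega$ mutually independent. Both sums keep their laws, because their three parts involve disjoint lags. Their distance is at most $|T-T'|+|V|+|V'|$, which has risk and $L^2$ norm $O(\theta)$. This proves (a) and (b). ∎

## Appendix D. Proof of Lemma 4

Rounding toward zero preserves zero entries, does not increase norms, and moves a vector or tap by at most $h\sqrt{nd}$. The rounding of the given policy therefore satisfies (10), and

$$\max_k|\bar z_k-\tilde z_k|=O(h),\qquad\|H-\tilde H\|_1=O(Mh).\tag{D.1}$$

Now take any path and its policy (12). Both $\bar x_k-\tilde x_k$ and $\Phi_k-\tilde\Phi_k$ obey a recursion

$$e_{k+1}=(A+BK_{\rm db})e_k-\Delta_k,$$

where $\Delta_k$ is the corresponding residual in (10). Their initial values and all residuals have norm at most $c_0h$. For $k\ge1$, the residual of the response vanishes unless $\tilde H_k$ or $\tilde H_{k+1}$ is nonzero, which happens for at most $2M$ indices. Since $A+BK_{\rm db}$ is nilpotent, (D.1) holds in this case too.

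In both cases $\|\tilde H\|_1\le MR'$, so $\|H\|_1=O(M)$ and

$$|z_k-\tilde Z_k|\le|\bar z_k-\tilde z_k|+b\|H-\tilde H\|_1+h\sqrt d\,\|\tilde H\|_1=O(Mh).$$

Finally, $\mathcal M_k$ consists of the nonzero matrices among $\tilde H_1,\dots,\tilde H_k$. As the noise is i.i.d., $\tilde Z_k$ has the law (11). ∎

## Appendix E. Proof of Proposition 1

We treat both measures together by writing $\rho=\lambda\operatorname{ess\,sup}+(1-\lambda)\mathrm{CVaR}_{1/2}$, with $\lambda\in\{0,\frac12\}$. Recall that $\mathrm{CVaR}_{1/2}(X)$ is the largest conditional mean of $X$ on an event of probability $\frac12$. For symmetric $X$ it equals $\mathbb E|X|$.

**The plant.** The state is $(x^0,g,w,w')$, starting from $(0,1,0,0)$, and

$$x^0_{k+1}=u^0_k+\delta_k,\qquad g_{k+1}=u^1_k,\qquad w_{k+1}=u_k^2,\qquad w'_{k+1}=w_k.$$

This system is controllable. Put $y=(g,w,w-w')$ and $r=|g+w|$. Let $\mathcal X=\mathcal X_F=[-1,1]^4$, $\mathcal U=[-1,1]^3$ and $\epsilon_x=\epsilon_u=\epsilon_f=1$.

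**Encoding a clique by lags.** We ask whether a graph on $V$ vertices has a clique of size $\kappa\le V$. By adding universal vertices, we may assume that $\kappa$ is even and exceeds any given absolute constant. Put $s=\kappa^2$.

Each cell of the $\kappa\times\kappa$ torus has a list of *tiles*. These are the pairs $(v,v)$ for a diagonal cell, and the ordered pairs of adjacent vertices for any other cell. A choice of one tile per cell is *consistent* if horizontal neighbors agree in the first entry and vertical neighbors agree in the second. A consistent choice exists exactly when the graph has a $\kappa$-clique.

Split the edges of the torus into four perfect matchings, indexed by $e\in\mathbb Z_1^4$. The *$e$-label* of a tile consists of the edge of matching $e$ at its cell and the entry compared along that edge. Choose distinct primes $p_e\equiv3\pmod4$ with $2s^2V\le p_e=O(s^2V)$. They exist by the prime number theorem for progressions. Identify the $e$-labels with distinct residues modulo $p_e$, and set

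$$Q=p_1p_2p_3p_4,\qquad P=(s+1)Q,\qquad T=(100sP)^2,\qquad N=4T.$$

Number the cells $i\in\mathbb Z_1^s$, and give cell $i$ the *window* $iQ<j\le(i+1)Q$. By the Chinese remainder theorem, each tile determines one lag in its window whose four residues are its labels. Call these lags *allowed*.

A *selection* is an integer sequence $(\sigma_j)_{1\le j<N}$ that equals $\pm1$ at one allowed lag in each window and is zero elsewhere. It encodes one tile per cell.

For $k$ in *phase* $e$, meaning $(e-1)T\le k<eT$, let $\chi_k$ be the Legendre symbol of $k$ modulo $p_e$, with value $1$ at multiples of $p_e$. Since $p_e\equiv3\pmod4$, this sequence has periodic autocorrelation $-1$ at every nonzero shift. For a selection, define

$$c_m=\sum_{1\le j<N-m}\sigma_j\chi_{m+j},\qquad\Psi(\sigma)=\frac1s\,\rho\Big(\sum_{m=0}^{N-1}c_m\delta_m\Big).$$

Always $|c_m|\le s$. Call $m$ *interior* if $m$ and $m+P$ lie in the same phase.

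Suppose the selection is consistent and its signs form a chessboard pattern. For interior $m$ in phase $e$, the terms of $c_m$ cancel in pairs along matching $e$. Only $4P$ indices are not interior, so

$$\Psi(\sigma)\le4P.\tag{E.1}$$

Suppose instead that the selection is inconsistent along an edge of matching $e$, with arbitrary signs. Put $\mu_a=\sum_{j\equiv a\ (p_e)}\sigma_j$. Some label occurs exactly once, so some $\mu_a$ is $\pm1$. Over $p_e$ consecutive interior indices of phase $e$,

$$\sum c_m^2=(p_e+1)\sum_a\mu_a^2-\Big(\sum_a\mu_a\Big)^2\ge p_e+1-s^2\ge p_e/2.$$

The full sum of squares is thus at least $(T-2P)/2\ge T/4$. Using (B.1) with $b=1$ for CVaR, and $|c_m|\ge c_m^2/s$ for TVD, we get

$$\Psi(\sigma)\ge25P\ \ \text{(CVaR)},\qquad\Psi(\sigma)\ge\frac N{32s^2}\ \ \text{(TVD)}.\tag{E.2}$$

**The obstacles.** Put $\gamma=N^{-3}$ for CVaR and $\gamma=s^{-4}$ for TVD. Each obstacle is a slab or half-space that acts at one step $k\in\mathbb Z_1^{N-1}$. At all other steps it is translated away from $[-2,2]^3$.

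To *test* that an output coordinate lies in a finite set $\Sigma$, use the closures of the $|\Sigma|+1$ complementary slabs and half-spaces as deterministic obstacles, each with tolerance $\gamma$. Their depths sum to the distance from $\Sigma$, and at most one depth is nonzero. Under a feasible policy, this distance has risk at most $(|\Sigma|+1)\gamma$. For TVD it is also at most $2\gamma$ almost surely. We impose the following.

- **(O1)** Test $g_k\in\{\chi_k\}$ at every step.
- **(O2)** Test $w_k\in\frac1s(i+2\mathbb Z)\cap[-1,1]$ at $k=(i+1)Q$, for each $i\in\mathbb Z_1^s$. Repeat the test with $i=s$ at $k=N-1$.
- **(O3)** Test $w_k-w_{k-1}\in\frac2s\mathbb Z\cap[-2,2]$ whenever $k$ is not an allowed lag.
- **(O4)** At every step and for each sign, use a random half-space with tolerance $\frac32+\frac\lambda2+\gamma$. It equals $\{\chi_kg\ge-1\}$ or $\{\pm w\ge-1\}$, each with probability $\frac14$, and otherwise misses $[-2,2]^3$.
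- **(O5)** At $k=N-1$, use $\{w\ge-1\}$ with tolerance $1+\rho(Y_s)/s+\gamma$, where $Y_s=\delta_1+\dots+\delta_s$.

The instance is constructed in time $V^{O(1)}$.

The *ideal policy* of a selection has $u^0=0$, $g_k=\chi_k$ and $sw_k=\sum_{j\le k}\sigma_j\delta_{k-j}$, where $\chi_N=1$ and $\sigma_N=0$. It has the form (3) because $\sigma_1=0$. Its states and inputs lie in the unit cubes, and it passes (O1)–(O3) with depth zero. In (O4), its depth has maximum $2$ and CVaR $\frac32$. In (O5), its depth is $1+w_{N-1}$. It therefore satisfies (5) with margin $\gamma$. Its stage cost is $1+\chi_kw_k$, so its cost is $J=N+\Psi(\sigma)$.

**Every feasible policy is nearly ideal.** Take a feasible policy and write

$$sw_k=s\,\mathbb Ew_k+\sum_{j\le k}h_j\delta_{k-j}.$$

Let $\sigma_j$ be a nearest integer to $h_j$, and put $\Delta=\sum_{j<N}|h_j-\sigma_j|$.

By (O1), $\rho(|g_k-\chi_k|)\le2\gamma$, so $\chi_k\mathbb Eg_k\ge1-2\gamma$. Conditioning on the first two configurations in (O4) shows that the risk there is at least

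$$\lambda(2-2\gamma)+(1-\lambda)\big(\tfrac32-\gamma\pm\tfrac12\mathbb Ew_k\big).$$

Hence $|\mathbb Ew_k|\le12\gamma$.

By (O2), $\mathbb E\operatorname{dist}(sw_{N-1},2\mathbb Z)=O(s^2\gamma)$. Flipping the noise at lag $j$ preserves its law and changes $sw_{N-1}$ by $\pm2h_j$. So $|h_j-\sigma_j|=O(s^2\gamma)$, and $\Delta=O(Ns^2\gamma)$.

For TVD there is a better bound. The distance from $sw_{N-1}$ to $2\mathbb Z$ is at most $2s\gamma$ for every noise sequence, and $\sum_j\sigma_j\delta_j$ has constant parity. Thus $\sum_{j<N}(h_j-\sigma_j)\delta_j$ always lies within $2s\gamma$ of one fixed coset of $2\mathbb Z$. Flipping signs one at a time moves this sum from $-\Delta$ to $\Delta$ in steps of at most $1$. It must stay near a single point of the coset, so $\Delta\le2s\gamma$.

We conclude that, almost surely and for all $k<N$,

$$\Big|sw_k-\sum_{j\le k}\sigma_j\delta_{k-j}\Big|\le\beta,\qquad\beta=O(s^2N^{-2})\ \text{(CVaR)},\quad\beta=O(s^{-3})\ \text{(TVD)}.\tag{E.3}$$

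In both cases $\beta+s^2\gamma=O(s^{-2})$. The integer sum in (E.3) has the parity of $\sum_{j\le k}\sigma_j$. For large $s$, (O3) therefore forces $\sigma_k$ to be even unless $k$ is allowed. Then (O2) forces an odd entry at an allowed lag in every window.

In particular, $\sum_{j<N}|\sigma_j|\ge s$. So (O5) and (E.3) imply

$$\mathbb E\Big|\sum_{j<N}\sigma_j\delta_j\Big|\le\mathbb E|Y_s|+O(s^{-2}).\tag{E.4}$$

If $\sigma$ is not a selection, it has more than $s$ nonzero entries or an entry of modulus at least $2$. Now $\mathbb E|x+a\delta|=\max(|x|,|a|)$ is nondecreasing in $|a|$, and $\mathbb E|x+\delta_1+\delta_2|\le\max(|x|,2)$. In either case, the left side of (E.4) is at least

$$\mathbb E|Y_{s+1}|=\mathbb E|Y_s|+\mathbb P(Y_s=0)\ge\mathbb E|Y_s|+\frac1{s+1}.$$

This contradicts (E.4) for large $s$, so $\sigma$ is a selection. Comparing with its ideal policy, (O1), (E.3) and subadditivity give

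$$|J-N-\Psi(\sigma)|\le N(2\gamma+\beta/s).\tag{E.5}$$

**Conclusion.** Suppose the graph has a $\kappa$-clique. By (E.1), a $\gamma$-solution has $J\le N+4P+\gamma N$. By (E.5), its selection satisfies

$$\Psi(\sigma)\le4P+N(3\gamma+\beta/s).$$

For CVaR this is $4P+O(1)<25P$. For TVD it is at most $N/(100s^2)+O(Ns^{-4})<N/(32s^2)$. By (E.2), the selection is consistent. We can therefore decide Clique by running the algorithm for its stated time, rounding the $h_j$, and checking whether they encode a consistent choice.

For CVaR, $1/\gamma=V^{O(1)}$. Clique is NP-hard and, under ETH, has no $2^{o(V)}$ algorithm [19, Chapter 14], which proves (a). For TVD, $\gamma=\kappa^{-8}$. Clique is W[1]-hard with parameter $\kappa$ [19, Chapter 13], which proves (b). ∎
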